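# The throughput-WIP trade-off in many-server networks, complex discount rates and the limits of threshold policies: A linear programming approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the optimal throughput-WIP (Work-in-Process) trade-off in open Markovian many-server networks controlled through their input, routing and service intensities. The network is fixed, all capacities are multiplied by a large factor $r$, and the objective is linear in time-average throughput and WIP. We show that the gap between the optimal value and the first-order linear programming (LP) bound, assumed positive, is governed by the optimal LP basis evaluated at *complex* discount rates. We obtain the following results. (a) Up to constant factors and a bounded additive term, the gap is $r^{1/2}$ if the basis loses rank at a discount rate with positive real part. Otherwise it is $r^{(m-1)/(2m-1)}$, where the integer $m\ge1$ measures how the basis degenerates on the imaginary axis and at infinity. (b) This gives matching bounds on the Min WIP function of single-product networks with fixed routing. (c) With fixed routing, input control alone attains the same order within a factor $\log r$, under any stationary nonidling sequencing rule. (d) With fixed routing, ample input capacity and products that visit at least two stations, the best WIP caps have a gap of order $r^{1/2}$. They are therefore of optimal order exactly in the first case of (a).

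**Key words.** Throughput-WIP optimal queueing control, many-server networks, threshold policies, achievable performance region, transmission zeros.

## 1 Introduction

How close can a queueing network come to keeping its bottlenecks fully busy while no job waits? When is a WIP cap a good way to get there? For a single queue with concave output capacity and decreasing input capacity, both questions have exact answers. Chen and Yao (1990) proved that a threshold policy is optimal. Niño-Mora (1998) explained this by formulating the problem as an LP over a polygon whose vertices are achieved by threshold policies, and derived from it the minimum WIP needed for a target throughput.

WIP caps are also a standard control for networks, under the names CONWIP (Spearman, Woodruff and Hopp (1990)) and window flow control. Their known optimality properties in product-form networks (Lazar (1983)) concern policies that see only the number of jobs. For policies that see the whole state, the performance region approach provides LP relaxations (Bertsimas, Paschalidis and Tsitsiklis (1994), Kumar and Kumar (1994)). The simplest of these, the *first-order LP*, records only mean flows. If all capacities are multiplied by $r$, its value grows like $r$, and the central limit theorem suggests an error of order $\sqrt r$. This error is the whole cost of the trade-off between idle servers and waiting jobs.

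In this paper we find the order of that error for every open Markovian many-server network with controlled input. We allow several products, re-entrant routes, flexible servers and degenerate LPs. The answer can be read from the LP itself. We write the constraint matrix of its optimal basis for a discount rate $\alpha$, and let $\alpha$ range over the complex right half-plane. The way this matrix loses rank selects one of the orders

$$1,\quad r^{1/3},\quad r^{2/5},\quad r^{3/7},\quad\dots,\quad r^{1/2}.$$

All of them occur, and there are no others (bounded errors are counted as order 1). WIP caps, in contrast, always give order $r^{1/2}$ in networks with fixed routing, ample input and at least two stations per product. For such networks we thus obtain a necessary and sufficient condition for threshold policies to be of optimal order. We do not identify leading constants.

The closest earlier work we know of is that of Stolyar and Wang (2022). For an uncapacitated single-item inventory with exponential lead times, they showed that feedback reduces the $\Theta(\sqrt r)$ cost of base-stock policies to $o(\sqrt r)$; see also Wang (2026) on crossing orders. For overloaded loss networks, where jobs cannot wait, Xie, Gurvich and Küçükyavuz (2025) found a logarithmic LP gap; see also Bray (2026). Balseiro, Ma and Zhang (2023) obtained intermediate exponents for stock-dependent pricing, which come from the curvature of the reward. Here the objective is linear, and the exponents come from the dynamics. Atar, Mandelbaum and Shaikhet (2006) showed that server flexibility can remove queues in critically loaded many-server systems.

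Several of our ideas come from linear control theory. It is classical that right half-plane zeros limit the accuracy of a regulator (Kwakernaak and Sivan (1972), Francis (1979)). Our policies use a filtered inverse of the dynamics, as in internal model control (Morari and Zafiriou (1989)). They divide a bounded control among several components, in the spirit of Sussmann, Sontag and Yang (1994). What we add is a family of inequalities valid for all policies of the nonlinear queueing system, and an overflow cascade of filters that matches them without a logarithmic loss.

Section 2 develops the LP framework and Section 3 describes the stochastic model. Section 4 states the results and gives examples. Section 5 proves the lower bounds, Section 6 constructs policies that attain them, and Section 7 treats threshold policies. Two technical lemmas are proven in Appendix A.

## 2 An LP framework for throughput-WIP control in networks

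### 2.1 The first-order LP

We describe a network by its activities, following Harrison (2000). There are job *classes* $j=1,\dots,J$, and the index $0$ stands for the outside. There are finitely many *stations* $i$, with positive integer capacities $n_i$, and finitely many *activities* $k$.

Activity $k$ is performed at station $i(k)$ on class $j(k)$, at rate $\mu_k>0$ per unit of capacity. On completion, the job moves to $j\in\{0,\dots,J\}$ with probability $p_{kj}$. If $j(k)=0$ we call $k$ an *input activity*, and require $p_{k0}=0$. The others are *service activities*.

Let $\mathbf e_j$ be the $j$th unit vector, with $\mathbf e_0=0$. Define matrices $S$, $R$ and $C$ by their columns:

$$S_k=\mathbf e_{j(k)},\qquad R_k=\mu_k\Big(\sum_jp_{kj}\mathbf e_j-\mathbf e_{j(k)}\Big),\qquad C_k=\mathbf e_{i(k)}.$$

Activity $k$ earns reward at rate $\rho_k\in\mathbb R$ per unit of capacity used. The choice $\rho_k=\mu_kp_{k0}$ gives ordinary throughput. Each job in the network costs $c>0$ per unit time. With $f=\rho-c\mathbf 1S$, the *first-order LP* is

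$$V^{LP}=\max\{fz:\ Rz=0,\ Cz\le n,\ z\ge0\}.\tag{1}$$

The following assumption is in force throughout.

**Assumption 1 (Open and Profitable Network)**
(i) *Every class is served by some activity. Whichever activity is assigned to each class, every job eventually leaves.*
(ii) $V^{LP}>0$.

By the strict complementarity theorem of Goldman and Tucker (1956), there are an optimal solution $z^*$ and an optimal dual solution $(y,\pi)$, with $\pi\ge0$ and reduced costs $\delta=yR+\pi C-f\ge0$, such that

$$z_k^*>0\iff\delta_k=0,\qquad \pi_i>0\iff(Cz^*)_i=n_i.\tag{2}$$

We call activity $k$ *basic* if $z_k^*>0$, station $i$ a *bottleneck* if $\pi_i>0$, and a class *active* if a basic activity serves it. These sets do not depend on the strictly complementary pair chosen. There is at least one bottleneck, since $\pi n=V^{LP}>0$. Basic activities feed only active classes, since $Rz^*=0$.

A subscript $*$ denotes restriction to basic activities, active classes and bottlenecks. Let $x^*=S_*z^*$, and put

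$$\Pi_{kj}=1\{j(k)=j\}\,\frac{z_k^*}{x_j^*},\qquad A=R_*\Pi.$$

Then $S_*\Pi=\mathbf I$. By Assumption 1(i), $A$ is the transposed generator of a transient Markov chain. Hence $e^{At}$ is nonnegative and decays exponentially.

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on the data above. The norm $|\cdot|$ is Euclidean.

### 2.2 The optimal basis at complex discount rates

If time is discounted at rate $\alpha$ and no job waits, the matrix of the flow balance equations is $\alpha S-R$. We therefore define the *basis matrix*, which need not be square, and its distance from loss of row rank:

$$B(\alpha)=\begin{pmatrix}(\alpha S_*-R_*)/(1+\alpha)\\ C_*\end{pmatrix},\qquad \sigma(\alpha)=\min_{|v|=1}|vB(\alpha)|.$$

Here $\operatorname{Re}\alpha\ge0$, and $v$ ranges over complex row vectors.

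Let $\mathcal R$ be the ring of real rational functions that are bounded on $\operatorname{Re}\alpha\ge0$. It is a principal ideal domain, so matrices over it have a Smith form (Vidyasagar (1985), Chapter 2 and Appendix B).

**Lemma 1 (Scalar Reduction)** *Suppose $\sigma(\alpha)>0$ whenever $\operatorname{Re}\alpha>0$. Then there are $d\in\mathcal R$ and a matrix $K$ over $\mathcal R$ such that $\sigma\asymp|d|$ on $\operatorname{Re}\alpha\ge0$, and*

$$(\alpha S_*-R_*)K(\alpha)=0,\qquad C_*K(\alpha)=d(\alpha)\mathbf I.\tag{3}$$

**Proof**
Write $B=U_1[\operatorname{diag}(d_1,\dots,d_p)\ \ 0]U_2$, where $U_1$, $U_2$ and their inverses are matrices over $\mathcal R$, and every $d_i$ divides $d=d_p$. Elements of $\mathcal R$ are bounded on the half-plane, so $\sigma\asymp\min_i|d_i|\asymp|d|$.

The matrix $\tilde K=U_2^{-1}[\operatorname{diag}(d/d_i)\ \ 0]^{\top}U_1^{-1}$ has entries in $\mathcal R$ and satisfies $B\tilde K=d\mathbf I$. Take for $K$ its columns indexed by the bottlenecks. □

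**Definition 1 (Order of the Basis)** If $\sigma(\alpha)=0$ for some $\alpha$ with $\operatorname{Re}\alpha>0$, the *order* of the basis is $m=\infty$. Otherwise $m$ is the largest multiplicity of a zero of $d$ on the imaginary axis or at infinity, with $m=1$ if there is no such zero. We put

$$\gamma=\frac{m-1}{2m-1},\qquad\text{with }\gamma=\frac12\text{ if }m=\infty.$$

Since $\sigma\asymp|d|$, the order does not depend on the choice of $d$.

### 2.3 Networks with fixed routing

We say that the network has *fixed routing* if each class has exactly one activity and the classes are partitioned into *products* as follows. Each product has one input activity, at an *input station* used by no other activity. Jobs stay within their product, and each class can be reached from its product's input. Routes may be random and re-entrant.

Suppose that routing is fixed and no input station is a bottleneck. Identify service activities with classes, and let $R_*^{\rm in}$ consist of the input columns of $R_*$. The block $(\alpha\mathbf I-A)/(1+\alpha)$ of $B(\alpha)$ is bounded and has a bounded inverse. Eliminating it gives

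$$\sigma(\alpha)\asymp\min_{|v|=1}|vH(\alpha)|,\qquad H(\alpha)=C_*(\alpha\mathbf I-A)^{-1}R_*^{\rm in}.\tag{4}$$

Up to a positive factor for each product $q$, the entry $H_{iq}(\alpha)$ is the expected discounted time that a job of that product spends at bottleneck $i$ if it never waits.

## 3 Model: Intensity control of a many-server network

**Model description and formulation**

In the network of integer *volume* $r$, station $i$ has capacity $rn_i$. Let $X(t)$ be the vector of class populations, with $X(0)=0$, and let $L(t)=\mathbf 1X(t)$ be the WIP. A *policy* chooses predictable, possibly randomized, activity levels $Z(t)$ subject to

$$Z(t)\ge0,\qquad SZ(t)\le X(t-),\qquad CZ(t)\le rn.\tag{5}$$

Activity $k$ completes with intensity $\mu_kZ_k(t)$. As in Chen and Yao's model, the levels may be fractional. We omit left limits from the notation from now on. The process

$$M(t)=X(t)-\int_0^tRZ(s)\,ds\tag{6}$$

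is a martingale with bounded jumps, which occur at total rate $\lesssim r$. We write $Y=X-SZ$ for the waiting jobs and $I=rn-CZ$ for the idle capacity.

**Performance measures and optimal control problem**

A policy $u$ is *admissible* if the limits

$$z^u=\lim_{T\to\infty}\frac1T\int_0^TE[Z(t)]\,dt,\qquad L^u=\lim_{T\to\infty}\frac1T\int_0^TE[L(t)]\,dt$$

exist and are finite. A superscript $u$ denotes other time averages in the same way. The throughput-WIP pair of $u$ is $(\theta^u,L^u)$, with $\theta^u=\rho z^u$. The control problem is to maximize $\theta^u-cL^u$. We measure performance by the *gaps*

$$\Delta^u=rV^{LP}-(\theta^u-cL^u),\qquad \Delta(r)=\inf_u\Delta^u.$$

**Sequencing rules and threshold policies**

Suppose routing is fixed. A *sequencing rule* chooses the levels of the service activities. It is *nonidling* if each service station $i$ uses the smaller of $rn_i$ and its number of jobs. It is *stationary* if it starts afresh whenever the network empties. First-come first-served, static priorities and processor sharing have both properties.

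A *threshold policy* has an integer cap $b_q\ge0$ for each product $q$. It runs the input of that product at full capacity when the product's population $L_q(t)$ is below $b_q$, and stops it otherwise. We allow it any sequencing rule, and write $\Delta^{\rm thr}(r)$ for the infimum of $\Delta^u$ over admissible threshold policies.

## 4 Model analysis via the order of the basis

All statements below are for sufficiently large $r$. The main result is the following.

**Theorem 1 (Order of the Optimal Trade-off)** *Under Assumption 1,*

$$1+\Delta(r)\asymp r^{\gamma}.$$

**Proof**
The lower bound is Corollary 2 in Section 5. The upper bound is Proposition 3 in Section 6. □

The policy used for the upper bound occasionally slows down service. Our next result, proven in Section 6.3, shows that with fixed routing the exponent does not depend on this option.

**Theorem 2 (Input Control Alone)** *Suppose Assumption 1 holds and routing is fixed. For every stationary nonidling sequencing rule, there is an input policy $u$ which, used with that rule, has $\Delta^u\lesssim r^\gamma\log r$.*

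For threshold policies we need a further condition. Let $\bar\lambda_q=\mu_kn_{i(k)}$, where $k$ is the input activity of product $q$. Let $\bar\mu$ be the sum of $\mu_kn_{i(k)}$ over all service activities.

**Assumption 2 (Ample Input, Several Stations)** *Routing is fixed, and every product $q$ has $\bar\lambda_q>\bar\mu$ and has classes at two or more service stations.*

**Theorem 3 (When Threshold Policies Are of Optimal Order)** *Under Assumptions 1 and 2, $\Delta^{\rm thr}(r)\asymp\sqrt r$. Consequently:*
(a) *if $B(\alpha)$ loses row rank at some $\alpha$ with $\operatorname{Re}\alpha>0$, then $\Delta^{\rm thr}(r)\asymp\Delta(r)$;*
(b) *otherwise, $\Delta^{\rm thr}(r)/(1+\Delta(r))\asymp r^{1/(4m-2)}$.*

**Proof**
The first statement is proven in Section 7. Parts (a) and (b) follow from it and Theorem 1. □

Consider now a single product with fixed routing, and let $\theta^u$ be ordinary throughput. Let $\bar t$ be the mean total processing time of a job, and let $r\bar\theta$ be the largest throughput allowed by the capacities. Take $c=1/(2\bar t)$, so that the bottlenecks are the stations saturated at throughput $r\bar\theta$. The *Min WIP function* is $L_{\min}(\theta)=\inf\{L^u:\theta^u=\theta\}$.

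**Corollary 1 (Min WIP Bounds)** *In this setting, if $m\ge2$ there are constants $\kappa_1,\kappa_2>0$ such that*

$$L_{\min}(\theta)\ge\bar t\theta+\kappa_1r^\gamma\quad\text{for }\theta\ge r\bar\theta-\kappa_1r^\gamma,$$

$$L_{\min}(\theta)\le\bar t\theta+\kappa_2r^\gamma\quad\text{for }0\le\theta\le r\bar\theta-\kappa_2r^\gamma.$$

*The second bound also holds if $m=1$.*

**Proof**
We have $2\Delta^u=(r\bar\theta-\theta^u)+(L^u-\bar t\theta^u)/\bar t$, and both terms are nonnegative. The first bound thus follows from $\Delta(r)\gtrsim r^\gamma$. For the second, randomize at time 0 between a policy with gap $\lesssim r^\gamma$ and the policy that admits no job. □

**Examples**

In these examples the objective uses ordinary throughput, $c$ is small, and no input station is a bottleneck.

1. *Flow lines.* If the only bottleneck is the $k$th station, then $H(\alpha)$ is proportional to $\prod_{i\le k}(\alpha+\mu_i)^{-1}$, and $m=k$. If two stations are tied as bottlenecks, then $H$ has more rows than columns, and $m=\infty$.

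2. *A bypass.* Take five unit-rate stations in series, of which only the last is a bottleneck. Let each job skip stations 2, 3 and 4 with probability $p$. Then
$$H(\alpha)\propto(1+\alpha)^{-2}\big[p+(1-p)(1+\alpha)^{-3}\big].$$
For $0<p<1$, the rightmost zeros have real part $\frac12((1-p)/p)^{1/3}-1$. So the gap has order $r^{4/9}$ for $p=0$, order $r^{1/2}$ for $0<p<1/9$, and order $r^{1/3}$ for $p\ge1/9$. A lightly used shortcut makes the exponent worse.

3. *Zeros on the imaginary axis.* Let a unit-rate bottleneck be preceded by $\nu\ge1$ detours of three unit-rate stations, each skipped independently with probability $1/9$. Then
$$H(\alpha)\propto(1+\alpha)^{-1}\big[1+8(1+\alpha)^{-3}\big]^\nu.$$
The zeros $\pm\mathrm i\sqrt3$ give $m=\nu$, although some jobs enter the bottleneck directly.

4. *Crossing routes.* In the network of Rybko and Stolyar (1992), two products visit two equal stations in opposite orders. Let first operations have rate $\mu_1$ and second operations rate $\mu_2$. Then
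$$H(\alpha)\propto\frac1{\alpha+\mu_1}\begin{pmatrix}1&\mu_1/(\alpha+\mu_2)\\ \mu_1/(\alpha+\mu_2)&1\end{pmatrix},$$
which is singular at $\alpha=\pm\mu_1-\mu_2$. The gap is bounded if $\mu_1\le\mu_2$, and has order $\sqrt r$ if $\mu_1>\mu_2$.

5. *Flexible servers.* In a two-station line, let the second station perform the first operation at rate $\mu'$, as well as its own at rate $\mu_2$. If all activities are basic and both stations are bottlenecks, then $\det B(\alpha)\propto(\alpha+\mu'+\mu_2)/(1+\alpha)^2$. Hence $m=1$ and the gap is bounded, in contrast with the tied line of Example 1.

**Remarks:**

1. The last condition of Assumption 2 excludes the single queue, where threshold policies are exactly optimal.
2. Phase-type service times with observed phases are covered by treating phases as classes. Nonpreemptive service is then a particular sequencing rule.

## 5 LP value decomposition and lower bounds

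Define the *loss rate*

$$\Lambda(t)=\sum_{i\text{ bottleneck}}I_i(t)+\sum_{k\text{ nonbasic}}Z_k(t)+\mathbf 1Y(t).$$

Our first result is the first-order counterpart of the value decomposition in Niño-Mora (1998).

**Proposition 1 (LP Value Decomposition)** *Every admissible policy satisfies $Rz^u=0$ and*

$$\Delta^u=\pi I^u+\delta z^u+c\,(\mathbf 1Y)^u\asymp\Lambda^u.$$

**Proof**
By (6), $E[X(T)]/T\to Rz^u$, and this limit must vanish because $L^u<\infty$. Hence

$$\theta^u-cL^u=fz^u-c(\mathbf 1Y)^u=\pi Cz^u-\delta z^u-c(\mathbf 1Y)^u.$$

Now use $\pi Cz^u=rV^{LP}-\pi I^u$ and (2). □

For a complex row vector $w$ indexed by the classes, put $w_0=0$ and

$$Q_z(w)=\sum_k\mu_kz_k\sum_{j=0}^Jp_{kj}\,|w_j-w_{j(k)}|^2.$$

Thus $Q_{Z(t)}(w)$ is the variance rate of $wM$. The next lemma shows that a busy activity always generates noise.

**Lemma 2** *Let $z\ge0$ satisfy $Rz=0$. If $j=j(k)$ or $p_{kj}>0$, then $Q_z(w)\gtrsim z_k|w_j|^2$.*

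**Proof**
Both sides are linear in $z$, and the cone $\{z\ge0:Rz=0\}$ is finitely generated. It therefore suffices to treat one fixed $z$ with $z_k>0$, and $j\neq0$.

By flow balance, a class fed by an activity in the support of $z$ is also served by one. Assumption 1(i) then gives a simple path from $j$ to $0$, each step of which has positive probability under an activity in the support. Write $w_j$ as the sum of the differences of $w$ along this path, and apply the Cauchy-Schwarz inequality. □

The following inequality is the source of all our lower bounds.

**Lemma 3 (Discounted Balance Inequality)** *Let $0<a=\operatorname{Re}\alpha\le r$, and suppose $Q_{z^u}(w)\ge\eta r|w|^2$ for some $\eta>0$. For any constant $\beta\in\mathbb C$, the process $D=w(RZ-\alpha X)-\beta$ satisfies*

$$\bar D:=\limsup_{T\to\infty}\frac1T\int_0^TE|D(t)|\,dt\gtrsim|w|\sqrt{ra},$$

*where the implied constant also depends on $\eta$.*

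**Proof**
Fix $h\ge1/a$, and let $N_t=\int_t^{t+h}e^{-\alpha(s-t)}w\,dM(s)$. Integration by parts in (6) gives

$$N_t=\Big[e^{-\alpha h}wX(t+h)-\int_t^{t+h}e^{-\alpha(s-t)}D(s)\,ds\Big]-\Big[wX(t)+\beta\int_0^he^{-\alpha s}ds\Big].$$

The second bracket is known at time $t$, and $N_t$ has conditional mean zero. So the second bracket is the conditional expectation of the first, and $E|N_t|$ is at most twice the first bracket's mean modulus. Therefore

$$\limsup_{T\to\infty}\frac1T\int_0^TE|N_t|\,dt\le2e^{-ah}|w|L^u+\frac{2\bar D}{a}.\tag{7}$$

Put $V=r|w|^2/a$. The time average of $E|N_t|^2$ converges to

$$Q_{z^u}(w)\,\frac{1-e^{-2ah}}{2a}\ge\frac{\eta V}4.$$

The martingale defining $N_t$ has predictable variation $\lesssim V$ and jumps $\lesssim|w|\le\sqrt V$. Bernstein's inequality (13) thus gives $E|N_t|^4\lesssim V^2$.

Apply Hölder's inequality $E|N|^2\le(E|N|)^{2/3}(E|N|^4)^{1/3}$, with $t$ uniform on $[0,T]$. It shows that the left side of (7) is $\gtrsim\sqrt V$, uniformly in $h$. Letting $h\to\infty$ gives $\bar D\gtrsim a\sqrt V$. □

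We now obtain one valid inequality on the performance region for each complex discount rate.

**Proposition 2** *For every admissible policy and every $\alpha$ with $0<\operatorname{Re}\alpha\le r$,*

$$\Delta^u+r\sigma(\alpha)\gtrsim\frac{\sqrt{r\operatorname{Re}\alpha}}{|1+\alpha|}.\tag{8}$$

**Proof**
The right side is at most $r$. By Proposition 1 we may thus assume $\Lambda^u\le\varepsilon r$ and $\sigma(\alpha)\le\varepsilon$, for a small constant $\varepsilon$. The implied constants below do not depend on $\varepsilon$.

Choose a unit vector $(\hat w,v)$ with $|(\hat w,v)B(\alpha)|=\sigma(\alpha)$, and put $w=\hat w/(1+\alpha)$. Extend $w$ and $v$ by zero to all classes and stations, and let

$$\xi=w(\alpha S-R)+vC.$$

Then $|\alpha w|\le1$, $|\xi|\lesssim1$ and $|\xi_*|=\sigma(\alpha)$. Furthermore,

$$D:=w(RZ-\alpha X)-r\,vn=-vI-\xi Z-\alpha wY,$$

so that $\bar D\lesssim\Lambda^u+r\sigma(\alpha)$.

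It remains to check the hypothesis of Lemma 3. We have $w(\alpha\mathbf I-A)=\xi_*\Pi-vC_*\Pi$ on the active classes, and $(1+\alpha)(\alpha\mathbf I-A)^{-1}$ is bounded. Hence $|\hat w|\lesssim\varepsilon+|v|$. For small $\varepsilon$, some bottleneck $i$ therefore has $|v_i|\gtrsim1$.

Since $I_i^u\le\varepsilon r$, some activity $k$ at station $i$ has $z_k^u\gtrsim r$. This activity is basic, because $\Lambda^u\le\varepsilon r$. Thus

$$\Big|(\alpha+\mu_k)w_{j(k)}-\mu_k\sum_jp_{kj}w_j\Big|=|\xi_k-v_i|\gtrsim1.$$

Consequently $|w_j|\gtrsim1/|1+\alpha|\ge|w|$ for some $j$ with $j=j(k)$ or $p_{kj}>0$. So $|w|\asymp1/|1+\alpha|$, and Lemma 2 gives $Q_{z^u}(w)\gtrsim r|w|^2$. Lemma 3 and Proposition 1 now yield (8). □

**Corollary 2** $1+\Delta(r)\gtrsim r^\gamma$.

**Proof**
For $m=1$ this holds because $\Delta(r)\ge0$. For $m=\infty$, apply (8) at a fixed zero of $\sigma$ with positive real part.

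Let $2\le m<\infty$. If $d$ has a zero of multiplicity $m$ at $\mathrm i\omega$, take $\alpha=\mathrm i\omega+\tau$. If it has one at infinity, take $\alpha=1/\tau$. In both cases, for $1/r\le\tau\le1$, inequality (8) gives

$$\Delta^u+r\tau^m\gtrsim\sqrt{r\tau}.$$

For $\tau=\varepsilon r^{-1/(2m-1)}$ this reads $\Delta^u+\varepsilon^mr^\gamma\gtrsim\varepsilon^{1/2}r^\gamma$. A small fixed $\varepsilon$ gives the result. □

## 6 Policies that attain the lower bound

The last proof suggests what a good policy should do. It should tolerate fluctuations of size $\sqrt{r\tau}$ at the bottlenecks and cancel the rest, which requires varying the activity levels by about $\tau^{-m}\sqrt{r\tau}$. Two difficulties remain: the levels must stay nonnegative, and queueing makes the dynamics nonlinear. We handle the first with a cascade of filters, and the second with a change of clock.

### 6.1 Filters and linear runs

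For a matrix function $\chi$, write $(\chi*dM)(t)=\int_0^t\chi(t-s)\,dM(s)$. Let $g(t)=C_*\Pi e^{At}$, which is the uncontrolled response of the bottleneck loads to noise. For $\lambda\in\mathbb C$ with $a_\lambda=-\operatorname{Re}\lambda>0$, let

$$\psi_{\lambda,\nu}(t)=e^{\lambda t}\,\frac{(a_\lambda t)^\nu}{\nu!},\qquad\nu=0,1,\dots$$

These functions satisfy

$$\sum_\nu|\psi_{\lambda,\nu}(t)|=1,\qquad\int_0^\infty|\psi_{\lambda,\nu}|^2\le\frac1{a_\lambda},\qquad\psi_{\lambda,\nu}(t+s)=\sum_{\nu'\le\nu}\psi_{\lambda,\nu'}(t)\,\psi_{\lambda,\nu-\nu'}(s).\tag{9}$$

**Lemma 4 (Filters)** *Let $m<\infty$. There are constants $\bar\tau\in(0,1]$ and $\nu_0$ such that, for each $0<\tau\le\bar\tau$, there is a real matrix function $\chi_\tau$ with the following properties.*
(a) $S_*\chi_\tau(0)=0$ *and* $S_*\chi_\tau'=R_*\chi_\tau$.
(b) *Both $\tau^m\chi_\tau$ and $g_\tau:=g+C_*\chi_\tau$ are linear combinations of the $\psi_{\lambda,\nu}$ with $\lambda\in\mathcal P_\tau$ and $\nu<\nu_0$, with coefficients of norm $\lesssim\sqrt{\tau a_\lambda}$. The set $\mathcal P_\tau$ has bounded size, and its elements satisfy $|\lambda|\le1/\tau$.*
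(c) *Each of the two functions $\phi=\tau^m\chi_\tau$ and $\phi=g_\tau$ satisfies*

$$\sup|\phi|\lesssim1,\qquad\sup|\phi'|\lesssim1/\tau,\qquad\int_0^\infty|\phi|^2\lesssim\tau.\tag{10}$$

The proof is in Appendix A.

A *linear run* starts from the empty network, uses only basic activities, and disregards the capacity constraints. Its levels are

$$Z(t)=r\big(z^*-\Pi e^{At}x^*\big)+\Pi W(t)+U(t),\qquad W=e^{A\cdot}*dM,\qquad U=\sum_\ell\chi_{\tau_\ell}*dM^\ell.\tag{11}$$

Here $M^\ell$ collects the increments of $M$ at the times when *filter* $\ell$ is in use. At most one filter is in use at a time, and it is chosen predictably. Between jumps and changes of filter, $W$ and the finitely many variables $\psi_{\lambda,\nu}*dM^\ell$ solve an affine differential equation. The run is thus well defined as long as $Z\ge0$ and the changes of filter do not accumulate.

Lemma 4(a) gives $d(S_*U)=R_*U\,dt$. Since also $R_*z^*=0$, we get $d(S_*Z)=R_*Z\,dt+dM=dX$. Both processes start at zero, so

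$$S_*Z=X.$$

In other words, no job waits during a linear run.

The term $-\Pi e^{At}x^*$ is nonpositive and tends to zero. By (2) we can therefore fix $\varepsilon>0$ and $t_0$ such that, whenever $|W|,|U|\le\varepsilon r$:

- the capacity constraints hold at all stations other than the bottlenecks;
- every basic input level is at least $rz_k^*/2$;
- for $t\ge t_0$, every basic service level is positive.

In that case also $|Z|\lesssim r$ and $L\lesssim r$.

### 6.2 An overflow cascade

**Proposition 3** $\Delta(r)\lesssim r^\gamma$.

**Proof**
We construct a linear run, stopped at

$$\zeta=\min\big\{r^2,\ \inf\{t:|W(t)|\ge\varepsilon r\}\big\},$$

and hold $M$ constant after $\zeta$. No filter is used before $t_0$. During that time $U=0$, and the service levels equal $\Pi X\ge0$. If $m=\infty$, no filter is used at all, and Steps 1 and 2 are not needed.

*Step 1: the cascade.* For constants $\varepsilon'>0$ and $\kappa\ge1$, let

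$$\tau_\ell=2^\ell\kappa\,r^{-1/(2m-1)},\qquad\beta_\ell=\varepsilon'2^{-\ell/2}r.$$

Let $\ell^*$ be the first index with $\tau_{\ell^*}>\bar\tau$. For $0\le\ell<\ell^*$, define the *load* of filter $\ell$ by

$$\Phi_\ell=\tau_\ell^{-m}\sum_{\lambda\in\mathcal P_{\tau_\ell}}\sqrt{\tau_\ell a_\lambda}\ \max_{\nu<\nu_0}|\psi_{\lambda,\nu}*dM^\ell|.$$

All filters are initially open. Filter $\ell$ closes when $\Phi_\ell\ge2\beta_\ell$, and reopens when $\Phi_\ell\le\beta_\ell$. The separation of these two levels prevents switches from accumulating. From time $t_0$ on, the open filter with the smallest index is in use. If all are closed, none is.

In this step and the next, implied constants do not depend on $\varepsilon'$ or $\kappa$. By (9), $\Phi_\ell$ does not increase while filter $\ell$ is out of use. Its jumps are

$$\lesssim\tau_\ell^{-m}\le2^{-\ell}r/\kappa,$$

and hence at most $\beta_\ell$ if $\kappa\varepsilon'$ is large. In that case $\Phi_\ell\le3\beta_\ell$ at all times, and Lemma 4(b) gives

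$$|U|\lesssim\sum_\ell\Phi_\ell\lesssim\varepsilon'r.$$

Fix $\varepsilon'$ so that this yields $|U|\le\varepsilon r$. The run is then well defined up to $\zeta$.

*Step 2: overflow is rare.* For $\ell<\ell^*$, let $T_\ell$ be the expected time before $\zeta$ during which filter $\ell$ is in use. Let $T_{\ell^*}$ be the expected time before $\zeta$ during which all filters are closed. The martingale isometry, Fubini's theorem and (9) give

$$E\int_0^\infty|\psi_{\lambda,\nu}*dM^\ell|^2\,dt\lesssim\frac{rT_\ell}{a_\lambda}.$$

Therefore

$$E\int_0^\infty\Phi_\ell^2\,dt\lesssim\tau_\ell^{1-2m}\,rT_\ell\le\frac{2^{-\ell}r^2}{\kappa}\,T_\ell.$$

At the times counted by $T_{\ell+1}$, filter $\ell$ is closed, so $\Phi_\ell\ge\beta_\ell$. Chebyshev's inequality gives $T_{\ell+1}\lesssim T_\ell/(\kappa\varepsilon'^2)$. Fix $\kappa$ so large that the requirement of Step 1 holds and $T_{\ell+1}\le T_\ell/4$. Then $T_\ell\le4^{-\ell}r^2$ for all $\ell\le\ell^*$.

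*Step 3: the bottleneck loads.* Let $\Gamma=C_*Z-rn_*$, and let $M^\circ=M-\sum_\ell M^\ell$ be the unfiltered noise. By (11),

$$\Gamma=-rg\,x^*+\tilde\Gamma,\qquad\tilde\Gamma=g*dM^\circ+\sum_{\ell<\ell^*}g_{\tau_\ell}*dM^\ell.$$

We have $\int|g|^2\lesssim1\lesssim\tau_{\ell^*}$. The isometry, (10) and Step 2 thus give

$$E\int_0^\infty|\tilde\Gamma|^2\,dt\lesssim r\Big(t_0+\sum_{\ell\le\ell^*}\tau_\ell T_\ell\Big)\lesssim r^{2\gamma}\,r^2.$$

If $m=\infty$, then $\tilde\Gamma=g*dM$, and the isometry gives the final bound directly. By the Cauchy-Schwarz inequality,

$$E\int_0^\zeta|\Gamma|\,dt\lesssim r^{\gamma+2}.\tag{12}$$

*Step 4: restoring the capacity constraints.* Let

$$\varphi=\max\Big\{1,\ \max_i\frac{(CZ)_i}{rn_i}\Big\},$$

and use the levels $Z/\varphi$ in the actual network. They satisfy (5). All intensities are divided by the same factor, so the actual network follows the linear run on a slower clock: time $dt$ of the run takes actual time $\varphi\,dt$. The controller can compute this clock from the observed history.

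Only bottlenecks can make $\varphi$ exceed 1, so $r(\varphi-1)\le|\Gamma|$. The actual loss per unit of run time is therefore

$$\varphi\Lambda=(\varphi-1)L+\sum_{i\text{ bottleneck}}\big(rn_i(\varphi-1)-\Gamma_i\big)\lesssim|\Gamma|.$$

*Step 5: regeneration.* At $\zeta$, stop all input and serve the remaining jobs one at a time, using a fixed basic activity for each class. This takes expected time $\lesssim r$ and causes expected loss $\lesssim r^2$. When the network is empty, start a new run.

The resulting cycles are independent and identically distributed, with finite mean length and $L\lesssim r$. Hence the policy is admissible. Lemma 5 in Appendix A, applied to $e^{At}$ with $\tau=1$, shows that $\Pr(\zeta=r^2)\ge1/2$. So the mean cycle length is at least $r^2/2$. By (12), the mean loss per cycle is $\lesssim r^{\gamma+2}$. The renewal-reward theorem gives $\Lambda^u\lesssim r^\gamma$, and Proposition 1 completes the proof. □

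### 6.3 Input control alone

**Proof of Theorem 2**
We leave enough slack to make the change of clock unnecessary. Suppose first that $m<\infty$. For large constants $\kappa$ and $\kappa'$, put

$$\tau=\kappa\Big(\frac{\log r}r\Big)^{1/(2m-1)},\qquad\eta=\kappa'\sqrt{\frac{\tau\log r}r}.$$

Use the run (11) with its first term multiplied by $1-\eta$, and with the single filter $\chi_\tau$ in use from time 0. The identity $S_*Z=X$ still holds. Stop the run at time $r^2$, or earlier if $|W|\ge\varepsilon r$, $|U|\ge\varepsilon r$ or $|g_\tau*dM|\ge\eta r$.

Before stopping, the input levels are nonnegative because $\eta\to0$. The service levels equal $X$, since each class has one activity. All capacity constraints hold, because

$$C_*Z-rn_*=-\eta rn_*-(1-\eta)rg\,x^*+g_\tau*dM\le0.$$

Thus no station has more jobs than servers, and every nonidling rule produces exactly these service levels. Only the input needs to be controlled. The same identity shows that the loss during the run is $\lesssim\eta r\cdot r^2+r$.

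By Lemmas 4(c) and 5, with probability tending to 1 the following bounds hold up to and including the stopping time:

$$|W|\lesssim\sqrt{r\log r},\qquad|g_\tau*dM|\lesssim\sqrt{r\tau\log r}=\frac{\eta r}{\kappa'},\qquad|U|\lesssim\tau^{-m}\sqrt{r\tau\log r}=\kappa^{1/2-m}r.$$

Their constants do not depend on $\kappa$ or $\kappa'$. If these are large enough, the run therefore lasts until $r^2$ with probability at least $1/2$.

After stopping, shut off the input until the network is empty, and then start again. The expected number of remaining completions is $\lesssim r$, and under a nonidling rule they occur at rate at least $\min_k\mu_k$. Emptying the network thus causes expected loss $\lesssim r^2$. As in Step 5 above,

$$\Delta^u\lesssim1+\eta r\lesssim r^\gamma(\log r)^{m/(2m-1)}\le r^\gamma\log r.$$

If $m=\infty$, use the same argument with $U=0$, $\tau=1$ and $g$ in place of $g_\tau$. It gives $\Delta^u\lesssim\sqrt{r\log r}$. □

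## 7 Performance of threshold policies

We prove here that $\Delta^{\rm thr}(r)\asymp\sqrt r$ under Assumptions 1 and 2. The reason for the lower bound is that a cap behaves like an additional bottleneck. It spends the input on regulating a product's population, which leaves no control for the true bottlenecks.

**Proof of the lower bound**
Let $u$ be a threshold policy. By Proposition 1 we may assume $\Lambda^u\le\varepsilon r$ for a small constant $\varepsilon$.

The deficit $b_q-L_q\ge0$ increases at rate at most $r\bar\mu$. While positive, it decreases at rate $r\bar\lambda_q$. It is thus dominated by an $M/M/1$ queue with fixed load $\bar\mu/\bar\lambda_q<1$, and its time average is $\lesssim1$.

Write $R=[\tilde A\ \ R^{\rm in}]$, where the square block $\tilde A$ consists of all service columns. It is block diagonal by product. Choose a bottleneck $i$. It is a service station, because $\bar\lambda_q>\bar\mu$ leaves every input station with slack in (1).

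Let the row vectors $\mathbf 1_i$ and $\mathbf 1_q$ indicate the classes of station $i$ and of product $q$. The number $\mathbf 1_q(\mathbf I-\tilde A)^{-1}R^{\rm in}_{q'}$ is positive if $q=q'$, and zero otherwise. We can therefore choose numbers $v_q$ such that

$$w=\Big(\mathbf 1_i-\sum_qv_q\mathbf 1_q\Big)(\mathbf I-\tilde A)^{-1}\quad\text{satisfies}\quad wR^{\rm in}=0.$$

The service levels are $X-Y$, and $\mathbf 1_iX=rn_i-I_i+\mathbf 1_iY$. Hence

$$w(RZ-X)=\Big(\sum_qv_qb_q-rn_i\Big)+I_i-(\mathbf 1_i+w\tilde A)Y-\sum_qv_q(b_q-L_q).$$

With $\alpha=1$ and $\beta$ equal to the first bracket, this gives $\bar D\lesssim1+\Lambda^u$.

Since $I_i^u\le\varepsilon r$, some product $q$ visiting station $i$ has flow $\gtrsim r$. By flow balance, all its activities have $z_k^u\gtrsim r$. The vector $\mathbf 1_i$ is not constant on the classes of $q$, by Assumption 2, so $w$ does not vanish on them. As $w$ is a fixed vector, Lemma 2 gives $Q_{z^u}(w)\gtrsim r|w|^2$. Lemma 3 now yields $1+\Lambda^u\gtrsim\sqrt r$, and Proposition 1 completes the proof. □

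For the upper bound we compare closed and open networks, in the tradition of Spearman and Zazanis (1992).

**Proof of the upper bound**
Use processor sharing at the service stations. Represent the input activity $k$ of product $q$ by a single-server *front queue* with rate $r\bar\lambda_q$, fed by a Poisson stream with rate $(1-r^{-1/2})r\mu_kz_k^*$. Jobs in front queues are not counted as WIP. This open network has a product-form stationary law (Baskett et al. (1975)).

Its mean activity levels are $(1-r^{-1/2})rz^*$. The population of service station $i$ has the law of an $M/M/rn_i$ queue with utilization at most $1-r^{-1/2}$, so its mean number of waiting jobs is at most $\sqrt r$. Hence the stationary mean of $\rho Z-cL$ is at least $rV^{LP}-O(\sqrt r)$.

Condition on the total populations $b_q$ of the products, front queues included. By the product form, the conditional law is the stationary law of the closed network in which departing jobs rejoin their front queue. This closed network is the threshold policy with caps $b_q$, and $\rho Z-cL$ is the same function of the state in both networks. The value of the open network is thus an average of values of threshold policies, and one of them is at least as large. □

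## A Estimates for the filters

**Basic identities**

**Proof of Lemma 4**
Let $\Omega=\{\omega\in\mathbb R:d(\mathrm i\omega)=0\}$, a finite symmetric set, and put

$$F_\tau(\alpha)=(1+\tau\alpha)^{-m}\prod_{\omega\in\Omega}\Big(\frac{\alpha-\mathrm i\omega}{\alpha-\mathrm i\omega+\tau}\Big)^m.$$

By the definition of $m$, we have $F_\tau/d\in\mathcal R$. The Laplace transform of $g$ is $G(\alpha)=C_*\Pi(\alpha\mathbf I-A)^{-1}$. Define $\chi_\tau$ by its Laplace transform

$$\hat\chi_\tau=-\frac{F_\tau}d\,KG.$$

Then (3) gives $\hat g_\tau=(1-F_\tau)G$. Both transforms are real rational functions that vanish at infinity and have all their poles in $\operatorname{Re}\alpha<0$.

(a) By (3), the Laplace transform of $S_*\chi_\tau'-R_*\chi_\tau$ is the constant $-S_*\chi_\tau(0)$. Since it vanishes at infinity, this constant is zero, and both identities follow.

(b) The possible poles are of three kinds:

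- the *fixed* poles of $K$, $G$ and $1/d$ in the open left half-plane;
- the *fast* pole $-1/\tau$;
- the *slow* poles $\mathrm i\omega-\tau$, for $\omega\in\Omega$.

Let $\mathcal P_\tau$ be the set of these points, and let $\nu_0$ bound their orders. Surround each $\lambda\in\mathcal P_\tau$ by a circle of radius $\varepsilon_0a_\lambda$. For small fixed $\varepsilon_0\le1/2$ and $\bar\tau$, the discs are disjoint and $|\lambda|\le1/\tau$.

On these circles $K$ and $F_\tau$ are bounded, and the following upper bounds hold up to constants.

| Pole | $a_\lambda$ | $\lvert1/d\rvert$ | $\lvert G\rvert$ | $\lvert1-F_\tau\rvert$ | $\lvert\tau^m\hat\chi_\tau\rvert+\lvert\hat g_\tau\rvert$ |
|---|---|---|---|---|---|
| fixed | $\asymp1$ | $1$ | $1$ | $\tau$ | $\tau$ |
| fast | $1/\tau$ | $\tau^{-m}$ | $\tau$ | $1$ | $\tau$ |
| slow | $\tau$ | $\tau^{-m}$ | $1$ | $1$ | $1$ |

The bounds on $1/d$ use $|\alpha|\asymp1/\tau$ on the fast circle and $|\alpha-\mathrm i\omega|\asymp\tau$ on a slow circle.

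The transform of $\psi_{\lambda,\nu}$ is $a_\lambda^\nu(\alpha-\lambda)^{-\nu-1}$. By partial fractions, its coefficient in $\phi\in\{\tau^m\chi_\tau,g_\tau\}$ is

$$\frac{a_\lambda^{-\nu}}{2\pi\mathrm i}\oint\hat\phi(\alpha)(\alpha-\lambda)^\nu\,d\alpha.$$

Its norm is at most $a_\lambda$ times the maximum of $|\hat\phi|$ on the circle. This is $\lesssim\tau$, $1$ and $\tau$ in the three cases, and hence $\lesssim\sqrt{\tau a_\lambda}$ in each.

(c) This follows from (b), (9), $\tau a_\lambda\le1$ and $|\psi_{\lambda,\nu}'|\le|\lambda|+a_\lambda\le2/\tau$. □

**Basic inequalities**

We use Bernstein's inequality in the following form (van de Geer (1995), Lemma 2.1). Let $N$ be a real martingale starting at zero, with jumps bounded by $J_0$ and predictable quadratic variation at most $V$. Then

$$\Pr(|N(t)|\ge x)\le2\exp\Big(-\frac{x^2}{2(V+J_0x)}\Big).\tag{13}$$

**Lemma 5** *Let $M$ be the martingale (6) of a stopped run whose total completion rate is $\lesssim r$. Let $\phi$ satisfy (10), with $(\log r)/r\le\tau\le1$. Then, with probability $1-O(1/r)$,*

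$$\sup_{t\le r^2}|(\phi*dM)(t)|\lesssim\sqrt{r\tau\log r}.$$

**Proof**
For fixed $t$, each coordinate of $s\mapsto\int_0^s\phi(t-s')\,dM(s')$, $s\le t$, is a martingale with jumps $\lesssim1$ and predictable variation $\lesssim r\tau$. Since $r\tau\ge\log r$, inequality (13) gives the stated bound at time $t$ with probability at least $1-r^{-10}$. Apply this at the $r^8$ points of the grid of mesh $r^{-6}$ in $(0,r^2]$.

The probability that some grid cell contains two jumps is $\lesssim r^8(r\cdot r^{-6})^2=r^{-2}$. By Markov's inequality, the total variation of $M$ on $[0,r^2]$ exceeds $r^4$ with probability $O(1/r)$. Outside these two events, $\phi*dM$ changes within a cell by

$$\lesssim\sup|\phi|+r^{-6}\,r^4\sup|\phi'|\lesssim1.$$

The bound therefore extends from the grid to all $t\le r^2$. □
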